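\documentclass[12pt,reqno]{amsart}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{dsfont}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Om}{\Omega}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cV}{\mathcal V}
\newcommand{\cX}{\mathcal X}
\newcommand{\ub}{\overline u}
\newcommand{\vb}{\overline v}
\newcommand{\df}{\mathfrak d}
\newcommand{\eps}{\varepsilon}
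\newcommand{\re}{\operatorname{Re}}
\newcommand{\Ran}{\operatorname{Ran}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\norm}[1]{\left\|#1\right\|}

\title[Two actuators for Gray-Scott steady states]
{Local Stabilization of Steady States of the Gray-Scott System by Two Fixed Internal Actuators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{93D15, 93B52, 35K57, 93C57}
\keywords{Gray-Scott system, finite-dimensional feedback, number of actuators, power series expansion, oscillating controls, Baire category method}

\begin{document}

\begin{abstract}
In this article, we show that two scalar inputs locally exponentially stabilize any nontrivial steady state of the Gray-Scott system with Neumann boundary conditions in dimension at most three. The two actuators are bounded functions, supported in an arbitrary open set and acting on the first equation only. The same two actuators give every decay rate, provided that no multiple Neumann eigenvalue satisfies an explicit resonance relation. For equal diffusion coefficients, this holds whenever the removal and feed rates differ. Designs based on the linearization need as many actuators as the largest multiplicity of a critical eigenvalue, and this number can grow without bound with the rate. Our feedback is nonlinear and uses periodic samples of the state. The decay estimate involves the square root of the initial norm, an exponent which is optimal when there are fewer actuators than that multiplicity. For constant steady states satisfying a spectral separation condition, one indicator function can replace the two actuators. The proof combines unique continuation, a second-order expansion, and a Baire category construction of the actuators.
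\end{abstract}

\maketitle

\section{Introduction}

Reaction-diffusion systems describe how local reactions and spatial diffusion together shape the concentrations of interacting species. Their steady states are often unstable, and in a symmetric domain many modes share the same growth rate. A controller built from the linearized system then needs one independent input for each of these modes. The purpose of this article is to show, for a classical model of pattern formation, that the reaction term can do the work of all but two of these inputs.

\subsection{The Gray-Scott system and its steady states}

Let $\Om\subset\R^d$, $d\in\{1,2,3\}$, be a smooth, bounded and connected open set, and let $A,B,D_u,D_v$ be positive constants. The Gray-Scott model \cite{GS84,Pea93} of the autocatalytic reaction $2U+V\to3U$ is
\begin{equation}\label{eq:GS}
\begin{cases}
u_t=D_u\Delta u+u^2v-Au&\text{in }(0,\infty)\times\Om,\\
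v_t=D_v\Delta v-u^2v+B(1-v)&\text{in }(0,\infty)\times\Om,\\
\partial_\nu u=\partial_\nu v=0&\text{on }(0,\infty)\times\partial\Om.
\end{cases}
\end{equation}
We write $\Delta_N$ for the Laplacian with domain $\mathcal D(\Delta_N)=\{w\in H^2(\Om):\partial_\nu w=0\}$, and we call the eigenvalues of $-\Delta_N$ \emph{Neumann eigenvalues}. A \emph{steady state} is a time-independent solution $(\ub,\vb)^\top\in\mathcal D(\Delta_N)^2$ of \eqref{eq:GS}. It is \emph{nontrivial} if it differs from $(0,1)^\top$. The linearization at a steady state is
\begin{equation}\label{eq:G}
\cG=D\Delta_N+J,\qquad
D=\begin{pmatrix}D_u&0\\0&D_v\end{pmatrix},\qquad
J=\begin{pmatrix}2\ub\,\vb-A&\ub^2\\-2\ub\,\vb&-\ub^2-B\end{pmatrix}.
\end{equation}
For $\gamma>0$, an eigenvalue $\lambda$ of $\cG$ is called \emph{critical} if $\re\lambda\ge-\gamma$. We denote by $M_\gamma$ the largest geometric multiplicity of a critical eigenvalue, with $M_\gamma=0$ if there is none.

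\begin{definition}[Resonance]
A Neumann eigenvalue $\mu$ is \emph{resonant} if $A+D_u\mu=B+D_v\mu$. For $m\ge2$, we set
\begin{equation*}
\gamma_m=\inf\{A+D_u\mu:\ \mu\text{ is resonant and has multiplicity at least }m\},
\end{equation*}
with $\inf\varnothing=\infty$.
\end{definition}

The Neumann eigenvalue $0$ is simple, so $\gamma_m>A$. If $D_u=D_v$ and $A\ne B$, no eigenvalue is resonant. If $D_u\ne D_v$, the only candidate is $(A-B)/(D_v-D_u)$.

\subsection{The control problem}

Let $\omega\subset\Om$ be a nonempty open set. Given \emph{actuators} $\psi_1,\dots,\psi_m\in L^2(\omega)$, extended by zero to $\Om$, we replace the first equation of \eqref{eq:GS} by
\begin{equation}\label{eq:controlled}
u_t=D_u\Delta u+u^2v-Au+\sum_{j=1}^m a_j(t)\psi_j(x).
\end{equation}
The control is $a(t)\in\R^m$. Put $Z=L^2(\Om)^2$, $X=H^1(\Om)^2$ and $Y=(u-\ub,v-\vb)^\top$. We use feedback laws of the form
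\begin{equation}\label{eq:feedback}
a(t)=KY(t)+\alpha\big(t-nT,LY(nT)\big)\,(1,0,\dots,0)^\top,\qquad nT\le t<(n+1)T,
\end{equation}
for $n=0,1,\dots$. Here $T>0$ is a sampling period, $K:Z\to\R^m$ and $L:Z\to\R^k$ are bounded linear maps, and
\begin{equation}\label{eq:alpha}
\alpha(t,\xi)=\sum_{j=1}^k\Big(\sqrt{\xi_j^+}\,\alpha_j(t)+\sqrt{\xi_j^-}\,\alpha_{k+j}(t)\Big),
\qquad \alpha_1,\dots,\alpha_{2k}\in C_c^\infty(0,T),
\end{equation}
with $\xi_j^\pm=\max\{\pm\xi_j,0\}$. For $k=0$, this is the stationary linear feedback $a=KY$.

\begin{definition}\label{def:stab}
The actuators $\psi_1,\dots,\psi_m$ \emph{stabilize $(\ub,\vb)^\top$ at rate $\gamma$} if, for every $T>0$, there are a feedback \eqref{eq:feedback}--\eqref{eq:alpha} and constants $\rho,C>0$ with the following property. For every initial value with $\norm{Y_0}_X<\rho$, the closed-loop system has a unique mild solution $Y\in C([0,\infty);X)$, and
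\begin{equation}\label{eq:decay}
\norm{Y(t)}_X+|a(t)|\le Ce^{-\gamma t}\big(\norm{Y_0}_X+|LY_0|^{1/2}\big),\qquad t\ge0.
\end{equation}
\end{definition}

Our main result is the following. The actuators in it are chosen before the decay rate.

\begin{theorem}[Stabilization by two fixed actuators]\label{thm:main}
Let $\omega\subset\Om$ be a nonempty open set and let $(\ub,\vb)^\top$ be a nontrivial steady state. There are $\psi_1,\psi_2,\ldots\in L^\infty(\omega)$ such that, for all $m\ge2$ and $0<\gamma<\gamma_m$, the actuators $\psi_1,\dots,\psi_m$ stabilize $(\ub,\vb)^\top$ at rate $\gamma$. Moreover:
\begin{enumerate}
\item The two actuators $\psi_1,\psi_2$ always give every rate $\gamma\le A$. They give every rate $\gamma>0$ if no multiple Neumann eigenvalue is resonant, and in particular if $D_u=D_v$ and $A\ne B$.
\item For any $\gamma>0$ and any $m\ge\max\{2,M_\gamma+1\}$, one has $\gamma<\gamma_m$ and one can take $k=0$. The feedback and the estimate \eqref{eq:decay} are then linear.
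\end{enumerate}
\end{theorem}

For constant steady states, we can save one more actuator under a spectral condition.

\begin{theorem}[Stabilization by one indicator function]\label{thm:one}
There are a measurable set $E\subset\omega$ and functions $\psi_1=\mathds 1_E,\psi_2,\psi_3,\ldots\in L^\infty(\omega)$, depending only on $\Om$ and $\omega$, with the following property. Let $(\ub,\vb)^\top$ be a nontrivial constant steady state, and assume that
\begin{equation}\label{eq:sep}
\sigma(J-\mu D)\cap\sigma(J-\mu'D)=\varnothing\quad\text{for all Neumann eigenvalues }\mu\ne\mu'.
\end{equation}
Then, for all $m\ge1$ and $0<\gamma<\gamma_{m+1}$, the actuators $\psi_1,\dots,\psi_m$ stabilize $(\ub,\vb)^\top$ at rate $\gamma$. In particular, $\mathds 1_E$ alone gives every rate $\gamma<\gamma_2$.
\end{theorem}

Proposition~\ref{prop:optimal} shows that both the resonance and the square root reflect real obstructions. No choice of $m$ actuators and of controls gives a rate above $\gamma_{m+1}$. Hence the threshold in Theorem~\ref{thm:one} is sharp, and the one in Theorem~\ref{thm:main} is sharp up to one actuator. Furthermore, the exponent $1/2$ cannot be increased if an eigenvalue with $\re\lambda>-\gamma$ has geometric multiplicity larger than $m$.

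Finite-dimensional stabilization of parabolic systems has mostly been studied through the linearized equation. For reaction-diffusion systems, an early result on internal stabilization is that of Barbu and Wang \cite{BW03}. The starting point of this article is the theorem of Patel and Biswas \cite[Theorem~1.4]{PB26}. For $D_u=D_v=1$, they stabilize every nontrivial steady state of \eqref{eq:GS} at any rate by a linear feedback. Their actuator space is spanned by the first components of all adjoint eigenfunctions with $\re\lambda\ge-4\gamma$, so it grows with $\gamma$. Badra and Takahashi \cite{BT14} proved that, under the Fattorini-Hautus condition, the least number of actuators that controls the critical modes of a linear parabolic system is the largest geometric multiplicity, here $M_\gamma$. The same count appears in the recent work of Boulard and Hayat \cite{BH25}. To our knowledge, $M_\gamma$ is the best bound available so far for \eqref{eq:GS}. For a constant steady state in a three-dimensional ball, it grows at least like $\sqrt\gamma$ (Remark~\ref{rem:ball}). Whether a nonlinearity can lower the count given by the multiplicities was asked, for the viscous Burgers equation, by Gagnon, Hayat, Xiang and Zhang \cite[Section~7.3]{GHXZ22}.

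Several of our tools come from earlier work. Recovering uncontrollable directions from higher-order terms is the power series expansion method of Coron and Cr\'epeau \cite{CC04}. Coron, Rivas and Xiang \cite{CRX17} used it to stabilize Korteweg-de Vries equations by a time-periodic feedback, with square roots as in \eqref{eq:alpha} and \eqref{eq:decay}. Related constructions are the open-loop result \cite{CE19} for channel flow and the oscillating feedback laws of \cite{ZG19} in finite dimension. Beauchard and Marbach \cite{BM20} built one-dimensional nonlinear heat equations in which one input recovers infinitely many lost directions at second order. We borrow from them the idea of using different frequency ranges for different directions. With finitely many Fourier modes as actuators, which are not localized, nonlinear terms also yield approximate controllability \cite{Ner19}.

In our problem the nonlinearity is prescribed, and its effect has a sign. A fast oscillation of the input $a_1$ increases the mean of $u^2$ by approximately a multiple of $\psi_1^2$, so it can only speed up the reaction. We cancel this effect by taking
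\begin{equation}\label{eq:idea}
\psi_1=\Delta\chi,\qquad\psi_2=\chi,\qquad\text{where}\qquad(\Delta\chi)^2=\ub\,\chi.
\end{equation}
This equation makes the leading quadratic term invisible in every direction that the linearization misses. The next term measures the roughness of $\psi_1$ at the length scale selected by the frequency. We construct a solution of \eqref{eq:idea} whose roughness concentrates, along suitable frequencies, at any given point of a ball in $\omega$. For this we use subsolutions and the Baire category method, as in \cite{DM99,DS09}. Unique continuation then shows that, below the resonance threshold, these point sources reach all the missing directions.

\subsection{Perturbation system and abstract formulation}

For $Y=(y,z)^\top$ and $\widetilde Y=(\widetilde y,\widetilde z)^\top$, set
\begin{equation*}
Q(Y,\widetilde Y)=\vb\,y\widetilde y+\ub\,(y\widetilde z+\widetilde yz),\qquad
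N(Y)=Q(Y,Y)+y^2z,\qquad
\cN(Y)=\binom{N(Y)}{-N(Y)}.
\end{equation*}
Define $\cB:\R^m\to Z$ by $\cB a=(\sum_ja_j\psi_j,0)^\top$. The controlled system then reads
\begin{equation}\label{eq:evolution}
Y'=\cG Y+\cB a+\cN(Y),\qquad Y(0)=Y_0.
\end{equation}

\subsection{Organization of the paper}

Section~\ref{sec:functional} fixes the notation and recalls standard estimates. In Section~\ref{sec:linear} we construct the actuators and stabilize the part of the linearized system that they control. Section~\ref{sec:nonlinear} treats the remaining modes and proves the two theorems. Optimality and examples are discussed in Section~\ref{sec:remarks}, and open questions in Section~\ref{sec:conclusion}.

\section{Functional setting and notation}\label{sec:functional}

Spaces are real unless stated otherwise, and real operators are extended complex-linearly when needed. We write $\ip f\varphi=\int_\Om f\cdot\varphi\,dx$, without conjugation. Since $d\le3$, the space $H^2(\Om)$ is an algebra and embeds in $C(\overline\Om)$. Put
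\begin{equation*}
\norm f_*=\sup\{|\ip f\varphi|:\norm\varphi_{H^2(\Om)}\le1\}.
\end{equation*}
Then $\norm f_*\le C\norm f_{L^1}$, and weak convergence of a sequence in $L^2(\Om)$ implies convergence for $\norm\cdot_*$.

The operator $D\Delta_N$ is self-adjoint and nonpositive on $Z$, with compact resolvent and form domain $X$. Let $\cA=D\Delta_N+\cM$ with $\cM\in\mathcal L(Z)$. The following facts are standard \cite{Hen81,Kat95}. The operator $\cA$ generates an analytic semigroup and has compact resolvent. It has finitely many eigenvalues in each half-plane $\re\lambda\ge-\gamma$, and $\dim\ker(\lambda-\cA)=\dim\ker(\lambda-\cA^*)$. For $0<t\le T$,
\begin{equation}\label{eq:semigroup}
\norm{e^{t\cA}}_{\mathcal L(Z)}+\norm{e^{t\cA}}_{\mathcal L(X)}+t^{1/2}\norm{e^{t\cA}}_{\mathcal L(Z,X)}\le C_T.
\end{equation}
The solution of $W'=\cA W+f$, $W(0)=W_0$, satisfies
\begin{equation}\label{eq:maxreg}
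\norm W_{C([0,T];X)}+\norm W_{H^1(0,T;Z)}\le C_T\big(\norm{W_0}_X+\norm f_{L^2(0,T;Z)}\big).
\end{equation}
By the spectral theorem and a Neumann series, for all large $\tau>0$,
\begin{equation}\label{eq:resolvent}
\norm{(i\tau-\cA)^{-1}}_{\mathcal L(Z)}\le C\tau^{-1},\qquad
\norm{(i\tau-\cA)^{-1}}_{\mathcal L(Z,X)}\le C\tau^{-1/2}.
\end{equation}

The embedding $H^1(\Om)\subset L^6(\Om)$ gives, as in \cite[Lemma~4.1]{PB26},
\begin{equation}\label{eq:Lip}
\norm{\cN(Y_1)-\cN(Y_2)}_Z\le C(R+R^2)\norm{Y_1-Y_2}_X\qquad\text{if }\norm{Y_1}_X,\norm{Y_2}_X\le R.
\end{equation}
By \eqref{eq:semigroup}, \eqref{eq:Lip} and the singular Gronwall inequality \cite[Lemma~7.1.1]{Hen81}, the equation $Y'=\cA Y+f+\cN(Y)$ has at most one mild solution in $C([0,T];X)$ with a given initial value.

Finally, we use Aronszajn's unique continuation theorem for systems \cite[Remark~3]{Aro57}, in the form given in \cite[Lemma~3.2]{PB26}: if $P\in H^2(\Om;\C^l)$ solves $\Delta P=V(x)P$ with a bounded matrix $V$ and vanishes on a nonempty open set, then $P=0$.

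\section{The actuators and the linearized system}\label{sec:linear}

From now on, $(\ub,\vb)^\top$ is a nontrivial steady state and $\cO\Subset\omega$ is a fixed open ball. Part~(2) of the first lemma is the Fattorini-Hautus property of \cite[Proposition~3.5]{PB26}. Part~(3) identifies the adjoint eigenvectors on which the reaction has no effect.

\begin{lemma}\label{lem:eigen}
Let $\Phi=(p,q)^\top\ne0$ satisfy $\cG^*\Phi=\lambda\Phi$, with $\lambda\in\C$.
\begin{enumerate}
\item The functions $\ub$ and $\vb$ are smooth and positive in $\Om$.
\item The function $p$ does not vanish identically in $\cO$.
\item If $p=q$ in $\cO$, then $p=q$ in $\Om$, and there is a resonant eigenvalue $\mu$ such that $-\Delta_Np=\mu p$ and $\lambda=-A-D_u\mu$.
\end{enumerate}
\end{lemma}

\begin{proof}
Smoothness follows from elliptic regularity. The maximum principle, applied to $-D_v\Delta\vb+(B+\ub^2)\vb=B$, gives $\vb>0$. Then $-D_u\Delta\ub+A\ub=\ub^2\vb\ge0$, so either $\ub>0$ in $\Om$ or $\ub=0$. In the second case $\vb=1$, which is excluded.

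The eigenvalue equation is
\begin{equation}\label{eq:adjoint}
D_u\Delta p=(\lambda+A)p-2\ub\,\vb\,(p-q),\qquad D_v\Delta q=(\lambda+B)q-\ub^2(p-q).
\end{equation}
If $p=0$ in $\cO$, the first equation gives $q=0$ in $\cO$. Unique continuation then gives $\Phi=0$. This proves (2).

If $p=q$ in $\cO$, then $\Delta p=\frac{\lambda+A}{D_u}p=\frac{\lambda+B}{D_v}p$ in $\cO$. By (2), the two quotients are equal. Call their common value $-\mu$. By \eqref{eq:adjoint},
\begin{equation*}
\Delta(p-q)=\Big(-\mu-\frac{2\ub\,\vb}{D_u}+\frac{\ub^2}{D_v}\Big)(p-q)\qquad\text{in }\Om.
\end{equation*}
Unique continuation gives $p=q$ in $\Om$, and \eqref{eq:adjoint} reduces to $-\Delta_Np=\mu p$. Finally, $\lambda=-A-D_u\mu=-B-D_v\mu$, so $\mu$ is resonant.
\end{proof}

We next construct the actuators. For $\psi\in L^2(\Om)$ and $\sigma>0$, let
\begin{equation*}
w_\sigma[\psi]=\sigma(i\sigma-\Delta_N)^{-1}\psi.
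\end{equation*}
This is the normalized response of the heat equation to the source $e^{i\sigma t}\psi$. By the spectral theorem, $\norm{w_\sigma[\psi]}_{L^2}\le\norm\psi_{L^2}$ and $w_\sigma[\psi]\to-i\psi$ in $L^2$ as $\sigma\to\infty$. In particular,
\begin{equation}\label{eq:wlimit}
|w_\sigma[\psi]|^2\longrightarrow\psi^2\quad\text{in }L^1(\Om)\quad\text{as }\sigma\to\infty.
\end{equation}

\begin{definition}\label{def:conc}
A pair $(\psi,g)$ of bounded real functions vanishing outside $\cO$ is \emph{concentrating} if it has the following two properties.
\begin{itemize}
\item[(C1)] $g\ge0$, and $\int_Ug\,dx>0$ for every ball $U\subset\cO$.
\item[(C2)] For every $x_0\in\cO$, there are $\sigma_n,\eps_n>0$ such that $\sigma_n\to\infty$, $\eps_n\sigma_n\to\infty$ and
\begin{equation*}
\frac1{\eps_n}\int_\Om\big(g-|w_{\sigma_n}[\psi]|^2\big)\varphi\,dx\longrightarrow\varphi(x_0)\qquad\text{for all }\varphi\in H^2(\Om).
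\end{equation*}
\end{itemize}
\end{definition}

A concentrating pair satisfies $g=\psi^2$. Indeed, if $1/\eps_n$ had a finite limit point $c$, then \eqref{eq:wlimit} and (C2) would show that the integrable function $c(g-\psi^2)$ is a Dirac mass. Hence $\eps_n\to0$, and the same two relations give $\ip{g-\psi^2}\varphi=0$ for all $\varphi\in H^2(\Om)$.

\begin{proposition}[Existence of concentrating pairs]\label{prop:baire}
Let $(f_j)$ be a countable family in $L^2(\Om;\C)$, no member of which vanishes almost everywhere in $\cO$.
\begin{itemize}
\item[(a)] There is $\chi\in H^2(\Om)$, vanishing outside $\cO$, such that $(\Delta\chi,\ub\chi)$ is concentrating and $\ip\chi{f_j}\ne0$ for all $j$.
\item[(b)] There is a measurable set $E\subset\cO$ such that $(\mathds 1_E,\mathds 1_E)$ is concentrating and $\ip{\mathds 1_E}{f_j}\ne0$ for all $j$.
\end{itemize}
\end{proposition}

\begin{proof}
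We treat the two cases together. Put
\begin{equation*}
S\chi=\Delta\chi,\quad g_\chi=\ub\chi\quad\text{in case (a)},\qquad\qquad S\chi=g_\chi=\chi\quad\text{in case (b)},
\end{equation*}
and define the \emph{defect} $\df_\chi=g_\chi-(S\chi)^2$.

\emph{Step 1: the space of subsolutions.} In case (a), take a smooth function $\zeta_0$ that is positive in $\cO$ and zero outside $\cO$, and set $\chi_0=c\zeta_0^4$. We have $|\Delta\chi_0|\le Cc\zeta_0^2$ and $\inf_\cO\ub>0$, so $\df_{\chi_0}>0$ in $\cO$ if $c>0$ is small. In case (b), set $\chi_0=\frac12\mathds 1_\cO$. In both cases the set
\begin{equation*}
\cX_0=\{\chi\in\chi_0+C_c^\infty(\cO):\ \df_\chi>0\text{ in }\cO\}
\end{equation*}
is nonempty. There is $R\ge1$ such that
\begin{equation}\label{eq:bounds}
|S\chi|\le R,\qquad0\le g_\chi\le R^2\qquad\text{for all }\chi\in\cX_0.
\end{equation}
In case (b), this holds because $0\le\chi\le1$. In case (a), $\chi$ vanishes on $\partial\cO$. The maximum principle and the positivity of the defect give $\norm\chi_\infty\le C\norm{\Delta\chi}_\infty\le C'\norm\chi_\infty^{1/2}$, which implies \eqref{eq:bounds}.

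Let $\cX$ be the weak closure of $\cX_0$ in $L^2(\Om)$, with the weak topology. It is a compact metrizable space, and \eqref{eq:bounds} holds on $\cX$. In case (a), it is bounded in $H^2(\Om)$. Hence, in both cases, $\chi\mapsto S\chi$ and $\chi\mapsto g_\chi$ are continuous from $\cX$ to $L^2(\Om)$ with its weak topology. The resolvent of $\Delta_N$ is compact. Therefore, for each fixed $\sigma$,
\begin{equation}\label{eq:cont}
\chi\longmapsto g_\chi-|w_\sigma[S\chi]|^2\quad\text{is continuous on $\cX$ for the norm }\norm\cdot_*.
\end{equation}

\emph{Step 2: reduction of the defect.} Let $\mathcal W\subset\cX$ and $U\subset\cO$ be open, and let $\chi\in\mathcal W\cap\cX_0$. Define
\begin{equation*}
\mathcal Y=\{\chi'\in\mathcal W\cap\cX_0:\ \chi'-\chi\in C_c^\infty(U)\}.
\end{equation*}
We claim that
\begin{equation}\label{eq:reduce}
\inf_{\chi'\in\mathcal Y}\int_U\df_{\chi'}^2\,dx=0.
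\end{equation}
Let $\chi'\in\mathcal Y$ and $\zeta\in C_c^\infty(U;[0,1])$, and put $b=\zeta\df_{\chi'}/(4R)\in C_c^\infty(U)$. Set
\begin{equation*}
\chi_n'=\chi'-n^{-2}b\cos(nx_1)\quad\text{in case (a)},\qquad\chi_n'=\chi'+b\cos(nx_1)\quad\text{in case (b)}.
\end{equation*}
Then $\chi'_n\rightharpoonup\chi'$, and $S\chi'_n=S\chi'+b\cos(nx_1)+O(1/n)$ uniformly. By \eqref{eq:bounds}, in both cases
\begin{equation*}
\df_{\chi'_n}\ge\df_{\chi'}-2Rb-b^2-O(1/n)\ge\tfrac7{16}\df_{\chi'}-O(1/n).
\end{equation*}
On the compact set $\operatorname{supp}b$, the function $\df_{\chi'}$ has a positive lower bound. Off this set, the defect is unchanged. Thus $\chi'_n\in\mathcal Y$ for large $n$. By the Riemann-Lebesgue lemma,
$\norm{S\chi'_n}_{L^2}^2\to\norm{S\chi'}_{L^2}^2+\frac12\norm b_{L^2}^2$.
Let $s$ be the supremum of $\norm{S\chi''}_{L^2}^2$ over $\chi''\in\mathcal Y$, which is finite. Letting $\zeta$ increase to $\mathds 1_U$, we obtain
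\begin{equation*}
\int_U\df_{\chi'}^2\,dx\le32R^2\big(s-\norm{S\chi'}_{L^2}^2\big).
\end{equation*}
Taking $\chi'$ along a maximizing sequence proves \eqref{eq:reduce}.

\emph{Step 3: concentration.} Let $U\Subset\cO$ be a ball and let $n\ge1$. Denote by $\cX(U,n)$ the set of $\chi\in\cX$ for which there are $\sigma>n$, $\eps>n/\sigma$ and a probability density $f$ vanishing outside $U$ such that
\begin{equation}\label{eq:open}
\norm{\eps^{-1}\big(g_\chi-|w_\sigma[S\chi]|^2\big)-f}_*<1/n.
\end{equation}
This set is open by \eqref{eq:cont}. To prove that it is dense, let $\mathcal W\subset\cX$ be nonempty and open, and take $\chi\in\mathcal W\cap\cX_0$. Put
\begin{equation*}
\eps=\int_U\df_\chi\,dx>0,\qquad f=\eps^{-1}\mathds 1_U\df_\chi.
\end{equation*}
Apply Step~2 in the open set $\cO\setminus\overline U$. It gives $\chi'\in\mathcal W\cap\cX_0$ whose defect equals $\df_\chi$ in $U$ and is as small as we wish in $L^1(\Om\setminus U)$. We can therefore arrange that $\norm{\eps^{-1}\df_{\chi'}-f}_*<1/n$. By \eqref{eq:wlimit}, $\chi'$ satisfies \eqref{eq:open} for all large $\sigma$. Hence $\chi'\in\mathcal W\cap\cX(U,n)$.

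\emph{Step 4: conclusion.} The set $\{\chi\in\cX:\int_Ug_\chi\,dx>0\}$ is open and contains $\cX_0$. The set $\{\chi\in\cX:\ip\chi{f_j}\ne0\}$ is open. It is also dense, because $\chi+t\varphi\in\cX_0$ for $\chi\in\cX_0$, $\varphi\in C_c^\infty(\cO)$ and small $|t|$. Let $U$ run over the balls $U\Subset\cO$ with rational center and radius. By Baire's theorem, some $\chi$ belongs to all these sets and to all the sets $\cX(U,n)$.

The pair $(S\chi,g_\chi)$ satisfies (C1). To obtain (C2), take rational balls $U_n$ shrinking to $x_0$, and use $\chi\in\cX(U_n,n)$ and the continuity of $\varphi$. In case (b), the observation after Definition~\ref{def:conc} gives $\chi=\chi^2$, so $\chi$ is an indicator function.
\end{proof}

Let $\mathcal F$ be a countable family of nonzero finite-dimensional subspaces of $L^2(\Om;\C)$, such that no nonzero element of these subspaces vanishes almost everywhere in $\cO$. Pick one nonzero element in each subspace. Let $\chi_1$ be the function $\chi$, or $\mathds 1_E$, given by Proposition~\ref{prop:baire} for these elements.

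Suppose that $\chi_1,\dots,\chi_l$ have been chosen, and put
\begin{equation*}
P_l=\{p\in P:\ip p{\chi_1}=\dots=\ip p{\chi_l}=0\},\qquad P\in\mathcal F.
\end{equation*}
The Banach space $L^\infty(\cO)$ is not a countable union of proper closed subspaces. So there is a real $\chi_{l+1}\in L^\infty(\cO)$ that annihilates none of the nonzero spaces $P_l$. Each step lowers the dimension of every nonzero $P_l$ by one. Hence
\begin{equation}\label{eq:separate}
P_l=\{0\}\qquad\text{whenever }P\in\mathcal F\text{ and }\dim P\le l.
\end{equation}
We use this construction in two ways. The hypothesis on $\mathcal F$ holds in each of them by unique continuation and Lemma~\ref{lem:eigen}(2).

\begin{itemize}
\item \emph{For Theorem~\ref{thm:main}}, $\mathcal F$ consists of the eigenspaces of $\Delta_N$ and the spaces of first components of the eigenspaces of $\cG^*$. We use Proposition~\ref{prop:baire}(a) and set
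\begin{equation*}
\psi_1=\Delta\chi_1,\qquad\psi_{j+1}=\chi_j\quad(j\ge1),\qquad g=\ub\chi_1.
\end{equation*}
\item \emph{For Theorem~\ref{thm:one}}, $\mathcal F$ consists of the eigenspaces of $\Delta_N$. We use Proposition~\ref{prop:baire}(b) and set $\psi_j=\chi_j$ and $g=\psi_1=\mathds 1_E$. This choice depends only on $\Om$ and $\cO$.
\end{itemize}
In both cases, $(\psi_1,g)$ is concentrating.

Now fix $m$ and $\gamma$ as in the theorem under consideration. Let $\Pi$ be the Riesz projection of $\cG$ associated with the critical eigenvalues. It has finite rank. It is real, because the set of critical eigenvalues is invariant under conjugation. The critical modes that the linearization cannot control are described by
\begin{equation*}
\cV=\{\Phi\in\Ran\Pi^*:\ \cB^*(\cG^*)^j\Phi=0\text{ for all }j\ge0\}\subset\mathcal D(\Delta_N)^2.
\end{equation*}
This space is invariant under $\cG^*$. Let $\Phi_j=(p_j,q_j)^\top$, $1\le j\le k$, be an orthonormal basis of $\cV$. Define $L:Z\to\R^k$ and the real matrix $\Lambda$ by
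\begin{equation*}
LY=\big(\ip Y{\Phi_j}\big)_{1\le j\le k},\qquad\cG^*\Phi_i=\sum_j\Lambda_{ij}\Phi_j.
\end{equation*}
Then $L^*$ maps $\R^k$ into $X$, and
\begin{equation}\label{eq:L}
LL^*=I,\qquad L\cB=0,\qquad L\cG=\Lambda L\ \text{ on }\mathcal D(\cG),\qquad\cG^*L^*=L^*\Lambda^\top.
\end{equation}

\begin{proposition}[Linear stabilization on $\ker L$]\label{prop:linear}
There are $K\in\mathcal L(Z,\R^m)$ and $\beta>\gamma$ such that the semigroup generated by $\cG_K=\cG+\cB K$ leaves $X_0=X\cap\ker L$ invariant and satisfies
\begin{equation*}
\norm{e^{t\cG_K}W}_X\le Ce^{-\beta t}\norm W_X,\qquad W\in X_0,\quad t\ge0.
\end{equation*}
\end{proposition}

\begin{proof}
For any $K$, \eqref{eq:L} gives $Le^{t\cG_K}=e^{t\Lambda}L$, which proves the invariance. Let $\mathcal C\subset\Ran\Pi$ be the span of the ranges of $\cG^j\Pi\cB$, $j\ge0$. Since $\Ran\Pi^*=(\ker\Pi)^\perp$, we have $\cV=(\mathcal C\oplus\ker\Pi)^\perp$. Thus $\ker L=\mathcal C\oplus\ker\Pi$.

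The pair $(\cG|_{\mathcal C},\Pi\cB)$ is controllable. By the pole assignment theorem \cite{Won67}, there is a linear map $K_0:\mathcal C\to\R^m$ such that all eigenvalues of $\cG|_{\mathcal C}+\Pi\cB K_0$ have real part less than $-\gamma$. Extend $K_0$ linearly to $\Ran\Pi$ and put $K=K_0\Pi$.

On $\mathcal C\oplus\ker\Pi$, the operator $\cG_K$ is block triangular with a bounded off-diagonal block. Its diagonal blocks are $\cG|_{\mathcal C}+\Pi\cB K_0$ and $\cG|_{\ker\Pi}$. They generate analytic semigroups and have spectral bounds less than $-\gamma$. This gives the decay in the norm of $Z$ for some $\beta>\gamma$. The decay in $X$ follows from \eqref{eq:semigroup}.
\end{proof}

The next proposition is the reason for our choice of actuators.

\begin{proposition}\label{prop:V}
Under the hypotheses of Theorem~\ref{thm:main} or of Theorem~\ref{thm:one}, the following hold.
\begin{enumerate}
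\item Every $(p,q)^\top\in\cV$ satisfies $\int_\Om\vb\,g\,(p-q)\,dx=0$.
\item If $\cV'\subset\cV$ is a $\cG^*$-invariant subspace and $p=q$ in $\cO$ for all $(p,q)^\top\in\cV'$, then $\cV'=\{0\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Let $\Phi=(p,q)^\top\in\cV$. The first components of $\Phi$ and of $\cG^*\Phi$, namely
\begin{equation}\label{eq:first}
p\qquad\text{and}\qquad D_u\Delta p-Ap+2\ub\,\vb\,(p-q),
\end{equation}
are orthogonal to $\psi_1,\dots,\psi_m$. In the setting of Theorem~\ref{thm:main}, we test the second function against $\psi_2=\chi_1$ and integrate by parts:
\begin{equation*}
0=D_u\ip p{\psi_1}-A\ip p{\psi_2}+2\ip{\vb g}{p-q}=2\ip{\vb g}{p-q}.
\end{equation*}

Consider now the setting of Theorem~\ref{thm:one}. Let $\Phi^\mu$ be the componentwise projection of $\Phi$ onto $\ker(\mu+\Delta_N)$. Since $J$ is constant, this projection commutes with $\cG^*$, and $\cG^*\Phi^\mu=(J-\mu D)^\top\Phi^\mu$. By \eqref{eq:sep}, the characteristic polynomials of the matrices $J-\mu D$ are pairwise coprime. A nonzero polynomial in $\cG^*$ annihilates $\Phi$, so only finitely many $\Phi^\mu$ are nonzero. By the Chinese remainder theorem, each $\Phi^\mu$ is the image of $\Phi$ under a real polynomial in $\cG^*$. Hence $\Phi^\mu\in\cV$, and by linearity we may assume that $\Phi=\Phi^\mu$. Then $\Delta p=-\mu p$, and testing \eqref{eq:first} against $\psi_1=g$ gives $2\ub\,\vb\ip g{p-q}=0$. This proves (1), since $\ub$ and $\vb$ are positive constants.

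(2) If $\cV'\ne\{0\}$, its complexification contains an eigenvector $(p,q)^\top$ of $\cG^*$ with a critical eigenvalue. By Lemma~\ref{lem:eigen}(3), $p=q$ is an eigenfunction for a resonant $\mu$ with $A+D_u\mu\le\gamma$. Let $l=m-1$ for Theorem~\ref{thm:main} and $l=m$ for Theorem~\ref{thm:one}. Since $\gamma<\gamma_{l+1}$, the multiplicity of $\mu$ is at most $l$. The functions $\chi_1,\dots,\chi_l$ are among the actuators, so they annihilate $p$. By \eqref{eq:separate}, $p=0$, a contradiction.
\end{proof}

\section{Nonlinear stabilization}\label{sec:nonlinear}

Fix $T>0$ and the map $K$ of Proposition~\ref{prop:linear}. Put
\begin{equation*}
\phi=(p_1-q_1,\dots,p_k-q_k)^\top\in H^2(\Om)^k.
\end{equation*}
By \eqref{eq:L}, for any solution of \eqref{eq:evolution} the vector $\xi=LY$ satisfies
\begin{equation}\label{eq:xi}
\xi'=\Lambda\xi+\int_\Om N(Y)\,\phi\,dx.
\end{equation}
The control enters this equation only through $N(Y)$. The quadratic contribution over one period is described by the symmetric bilinear map
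\begin{equation*}
F(W,\widetilde W)=\int_0^Te^{(T-t)\Lambda}\int_\Om Q\big(W(t),\widetilde W(t)\big)\,\phi\,dx\,dt\in\R^k.
\end{equation*}
For $W\in C([0,T];X)$, we also define the seminorm
\begin{equation*}
[W]=\norm{W(T)}_X+\sup_{0\le t\le T}\Big\|\int_0^tW(s)\,ds\Big\|_Z.
\end{equation*}
Since $\ub$, $\vb$ and $\phi$ are bounded,
\begin{align}
|F(W,\widetilde W)|&\le C\norm W_{C([0,T];Z)}\|\widetilde W\|_{C([0,T];Z)},\label{eq:F1}\\
|F(W,\widetilde W)|&\le C\,[W]\,\|\widetilde W\|_{H^1(0,T;Z)}.\label{eq:F2}
\end{align}
The second bound follows from an integration by parts in $t$.

For $\alpha\in C_c^\infty(0,T)$, let $W_\alpha$ be the solution of
\begin{equation*}
W_\alpha'=\cG_KW_\alpha+\alpha(t)(\psi_1,0)^\top,\qquad W_\alpha(0)=0.
\end{equation*}
By \eqref{eq:maxreg} and \eqref{eq:L}, $W_\alpha\in C([0,T];X_0)\cap H^1(0,T;Z)$. We call a vector $s\in\R^k$ \emph{attainable} if, for every $\delta>0$, there is $\alpha\in C_c^\infty(0,T)$ with
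\begin{equation*}
[W_\alpha]\le\delta,\qquad|F(W_\alpha,W_\alpha)-s|\le\delta.
\end{equation*}

\begin{lemma}[Oscillating controls]\label{lem:osc}
For every $x_0\in\cO$ and $\theta\in C_c^\infty(0,T)$, the vector
\begin{equation}\label{eq:s}
-\frac{\vb(x_0)}2\int_0^T\theta(t)^2e^{(T-t)\Lambda}\phi(x_0)\,dt
\end{equation}
is attainable.
\end{lemma}

\begin{proof}
Take $\sigma_n$ and $\eps_n$ from (C2) for the pair $(\psi_1,g)$. We drop the index $n$, and the constants below do not depend on it. Put $\tau=D_u\sigma$ and $w=w_\sigma[\psi_1]$. Then
\begin{equation*}
(i\tau-D_u\Delta_N)w=\tau\psi_1,\qquad\norm w_{L^2}\le C,\qquad\tau\to\infty,\qquad\eps\tau\to\infty.
\end{equation*}
Define
\begin{equation*}
\alpha(t)=\eps^{-1/2}\tau\,\theta(t)\cos(\tau t),\qquad
V(t)=\eps^{-1/2}\theta(t)\re\big(e^{i\tau t}(w,0)^\top\big).
\end{equation*}
Write $\cG_K=D\Delta_N+\cM$ with $\cM\in\mathcal L(Z)$. The error $H=W_\alpha-V$ satisfies $H(0)=0$ and
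\begin{equation*}
H'=\cG_KH+\eps^{-1/2}\re\big(e^{i\tau t}f(t)\big),\qquad f(t)=\big(\theta(t)\cM-\theta'(t)\big)(w,0)^\top.
\end{equation*}
The functions $f$ and $f'$ are uniformly bounded in the complexification of $Z$, and $f(0)=0$. With $\mathcal R=(i\tau-\cG_K)^{-1}$, we therefore have
\begin{equation*}
H(t)=\eps^{-1/2}\re\Big(e^{i\tau t}\mathcal Rf(t)-\int_0^te^{(t-s)\cG_K}e^{i\tau s}\mathcal Rf'(s)\,ds\Big).
\end{equation*}
By \eqref{eq:semigroup} and \eqref{eq:resolvent}, for $0\le t\le T$,
\begin{equation}\label{eq:H}
\norm{H(t)}_Z\le C\eps^{-1/2}\tau^{-1},\qquad\norm{H(t)}_X\le C(\eps\tau)^{-1/2}.
\end{equation}
Moreover $V(T)=0$, and an integration by parts gives $\|\int_0^tV\,ds\|_Z\le C\eps^{-1/2}\tau^{-1}$. Hence $[W_\alpha]\to0$.

Since $\norm{V(t)}_Z\le C\eps^{-1/2}$, the bounds \eqref{eq:F1} and \eqref{eq:H} give
\begin{equation*}
F(W_\alpha,W_\alpha)=F(V,V)+O\big((\eps\tau)^{-1}\big).
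\end{equation*}
The second component of $V$ is zero, so
\begin{equation*}
Q(V,V)=\frac{\theta^2\,\vb}{2\eps}\Big(|w|^2+\re\big(e^{2i\tau t}w^2\big)\Big).
\end{equation*}
After an integration by parts in $t$, the oscillating term contributes $O((\eps\tau)^{-1})$ to $F(V,V)$. By Proposition~\ref{prop:V}(1), $\int_\Om g\,\vb\,\phi\,dx=0$. It follows that
\begin{equation*}
F(W_\alpha,W_\alpha)=-\frac12\Big(\int_0^T\theta^2e^{(T-t)\Lambda}\,dt\Big)\,\frac1\eps\int_\Om\big(g-|w|^2\big)\,\vb\,\phi\,dx+O\big((\eps\tau)^{-1}\big).
\end{equation*}
The components of $\vb\phi$ belong to $H^2(\Om)$. By (C2), the right-hand side converges to \eqref{eq:s}.
\end{proof}

\begin{proposition}\label{prop:all}
Every vector of $\R^k$ is attainable.
\end{proposition}

\begin{proof}
The set $\mathcal K$ of attainable vectors is closed, and it is invariant under multiplication by nonnegative numbers. It is also closed under addition. Indeed, let $s,\widetilde s\in\mathcal K$ and $\delta>0$. First choose a control $\alpha$ for $s$ with accuracy $\delta$. Then choose a control $\widetilde\alpha$ for $\widetilde s$ with accuracy $\widetilde\delta\le\delta$. By \eqref{eq:F2}, $|F(W_{\widetilde\alpha},W_\alpha)|\le\delta$ if $\widetilde\delta$ is small enough. The control $\alpha+\widetilde\alpha$ then serves for $s+\widetilde s$ with accuracy $4\delta$.

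Thus $\mathcal K$ is a closed convex cone. If $\mathcal K\ne\R^k$, there is $\eta\ne0$ such that $\eta\cdot s\le0$ for all $s\in\mathcal K$. Since $\vb>0$ and $\theta$ is arbitrary, Lemma~\ref{lem:osc} gives
\begin{equation*}
\eta\cdot e^{t\Lambda}\phi(x)\ge0\qquad\text{for }0\le t\le T,\ x\in\cO.
\end{equation*}
For each $t$, this continuous function of $x$ has zero integral against $\vb g$, by Proposition~\ref{prop:V}(1). By (C1), it vanishes in $\cO$. Differentiating at $t=0$, we obtain $\eta\cdot\Lambda^j\phi=0$ in $\cO$ for all $j\ge0$.

By \eqref{eq:L}, $\eta\cdot\Lambda^j\phi$ is the difference of the two components of $(\cG^*)^jL^*\eta$. Proposition~\ref{prop:V}(2) therefore applies to the span of the vectors $(\cG^*)^jL^*\eta$, $j\ge0$. It gives $L^*\eta=0$, and so $\eta=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:one}]
If $k=0$, all terms containing $\xi$ or $\alpha$ are absent from the argument below.

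\emph{Step 1: the feedback.} Let $\delta\in(0,1)$ be a parameter, to be fixed in Step~3. Let $e_1,\dots,e_k$ be the canonical basis of $\R^k$, and put $s_j=-e^{T\Lambda}e_j$ and $s_{k+j}=e^{T\Lambda}e_j$. Using Proposition~\ref{prop:all} and \eqref{eq:F2}, choose $\alpha_1,\dots,\alpha_{2k}$ one after the other so that
\begin{equation*}
[W_{\alpha_i}]\le\delta,\qquad|F(W_{\alpha_i},W_{\alpha_i})-s_i|\le\delta,\qquad|F(W_{\alpha_i},W_{\alpha_j})|\le\delta\quad(j<i).
\end{equation*}
Define $\alpha(t,\xi)$ by \eqref{eq:alpha}, and write $W^\xi=W_{\alpha(\cdot,\xi)}$. We have $\sum_j(\xi_j^+s_j+\xi_j^-s_{k+j})=-e^{T\Lambda}\xi$. Hence
\begin{equation}\label{eq:Wxi}
[W^\xi]\le C\delta|\xi|^{1/2},\qquad\big|e^{T\Lambda}\xi+F(W^\xi,W^\xi)\big|\le C\delta|\xi|.
\end{equation}
Here and in Step~2, the constants $C$ and $C_1$ do not depend on $\delta$, while $C_\delta$ may depend on it.

\emph{Step 2: one sampling period.} By Proposition~\ref{prop:linear},
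\begin{equation*}
|W|_\beta=\sup_{t\ge0}e^{\beta t}\norm{e^{t\cG_K}W}_X
\end{equation*}
is an equivalent norm on $X_0$, and $|e^{T\cG_K}W|_\beta\le e^{-\beta T}|W|_\beta$. The map $I-L^*L$ is a bounded projection of $X$ onto $X_0$. Given $Y_0\in X$, put
\begin{equation*}
\xi_0=LY_0,\qquad W_0=(I-L^*L)Y_0,\qquad r=|W_0|_\beta+|\xi_0|^{1/2},
\end{equation*}
and assume that $r\le1$. Let $\widehat W(t)=e^{t\cG_K}W_0+W^{\xi_0}(t)$, which takes values in $X_0$. On $[0,T]$, the closed-loop equation is
\begin{equation*}
Y(t)=\widehat W(t)+e^{t\cG_K}L^*\xi_0+\int_0^te^{(t-s)\cG_K}\cN(Y(s))\,ds.
\end{equation*}
In $C([0,T];X)$, the first term has norm at most $C_\delta r$ and the second at most $Cr^2$. By \eqref{eq:semigroup} and \eqref{eq:Lip}, the right-hand side defines a contraction of a ball of radius $C_\delta r$ when $r\le r_\delta$, for some $r_\delta>0$ and a larger $C_\delta$. Thus the mild solution exists on $[0,T]$, it is unique, and
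\begin{equation}\label{eq:approx}
\norm{Y(t)}_X+|a(t)|\le C_\delta r,\qquad\|Y(t)-\widehat W(t)\|_X\le C_\delta r^2,\qquad0\le t\le T.
\end{equation}
Put $W_1=(I-L^*L)Y(T)$ and $\xi_1=LY(T)$. From \eqref{eq:Wxi} and \eqref{eq:approx},
\begin{equation}\label{eq:W1}
|W_1|_\beta\le e^{-\beta T}|W_0|_\beta+C_1\delta|\xi_0|^{1/2}+C_\delta r^2.
\end{equation}
By \eqref{eq:approx}, $\|N(Y)-Q(\widehat W,\widehat W)\|_{L^2}\le C_\delta r^3$ on $[0,T]$. Equation \eqref{eq:xi} then gives
\begin{equation*}
\big|\xi_1-e^{T\Lambda}\xi_0-F(\widehat W,\widehat W)\big|\le C_\delta r^3.
\end{equation*}
By \eqref{eq:maxreg}, \eqref{eq:F1}, \eqref{eq:F2} and the first bound in \eqref{eq:Wxi},
\begin{equation*}
\big|F(\widehat W,\widehat W)-F(W^{\xi_0},W^{\xi_0})\big|\le C|W_0|_\beta^2+C\delta|\xi_0|^{1/2}|W_0|_\beta.
\end{equation*}
We combine these two estimates with the second bound in \eqref{eq:Wxi}. After enlarging $C_1$, we find
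\begin{equation}\label{eq:xi1}
|\xi_1|\le C_1|W_0|_\beta^2+C_1\delta|\xi_0|+C_\delta r^3.
\end{equation}

\emph{Step 3: iteration.} Fix $c$ with $e^{-\beta T}<c<e^{-\gamma T}$. Choose first $\kappa\in(0,1)$ and then $\delta$ so that
\begin{equation*}
e^{-\beta T}+\kappa\sqrt{C_1}\le c,\qquad C_1\delta+\kappa\sqrt{C_1\delta}\le c\kappa.
\end{equation*}
The feedback is now fixed. Put
\begin{equation*}
\mathfrak n(Y)=|(I-L^*L)Y|_\beta+\kappa|LY|^{1/2}.
\end{equation*}
Since $r\le\mathfrak n(Y_0)/\kappa$, the estimates \eqref{eq:W1} and \eqref{eq:xi1} give
\begin{equation*}
\mathfrak n(Y(T))\le c\,\mathfrak n(Y_0)+C'\mathfrak n(Y_0)^{3/2}\le e^{-\gamma T}\mathfrak n(Y_0)
\end{equation*}
whenever $\mathfrak n(Y_0)$ is small enough. This is the case if $\norm{Y_0}_X<\rho$ with $\rho$ small. By induction, the solution is global and $\mathfrak n(Y(nT))\le e^{-\gamma nT}\mathfrak n(Y_0)$ for all $n$. Applying \eqref{eq:approx} on each period gives \eqref{eq:decay}. This proves Theorem~\ref{thm:one} and the first assertion of Theorem~\ref{thm:main}. Assertion~(1) follows because $\gamma_2>A$, and $\gamma_2=\infty$ when no multiple eigenvalue is resonant.

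\emph{Step 4: assertion (2) of Theorem~\ref{thm:main}.} Let $m\ge\max\{2,M_\gamma+1\}$. If $\mu$ is resonant and $-\Delta_N\varphi=\mu\varphi$, then \eqref{eq:adjoint} shows that
\begin{equation}\label{eq:resvec}
\cG^*(\varphi,\varphi)^\top=-(A+D_u\mu)(\varphi,\varphi)^\top.
\end{equation}
So a resonant $\mu$ with $A+D_u\mu\le\gamma$ has multiplicity at most $M_\gamma<m$. Since the Neumann spectrum is discrete, $\gamma<\gamma_m$.

If $\cV\ne\{0\}$, its complexification contains an eigenvector $(p,q)^\top$ of $\cG^*$ with a critical eigenvalue. The corresponding eigenspace has dimension at most $m-1$, and $\chi_1,\dots,\chi_{m-1}$ annihilate $p$. By \eqref{eq:separate}, $p=0$, which contradicts Lemma~\ref{lem:eigen}(2). Hence $k=0$.
\end{proof}

\section{Consequences and special cases}\label{sec:remarks}

The following obstructions apply to all controls, whether or not they are given by a feedback.

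\begin{proposition}[Optimality]\label{prop:optimal}
Let $m\ge1$, $\gamma>0$ and $\psi_1,\dots,\psi_m\in L^2(\omega)$. Consider mild solutions $Y\in C([0,\infty);X)$ of \eqref{eq:evolution} with controls $a\in L^2_{\rm loc}([0,\infty);\R^m)$.
\begin{enumerate}
\item If $\gamma>\gamma_{m+1}$, there are arbitrarily small $Y_0\in X$ for which no control gives $\norm{Y(t)}_X=O(e^{-\gamma t})$.
\item Suppose that $\cG$ has an eigenvalue $\lambda$ with $\re\lambda>-\gamma$ and geometric multiplicity larger than $m$. Let $\vartheta>1/2$ and $C>0$. Then there are arbitrarily small $Y_0\in X$ for which no control gives $\norm{Y(t)}_X\le Ce^{-\gamma t}\norm{Y_0}_X^\vartheta$ for all $t\ge0$.
\end{enumerate}
\end{proposition}

\begin{proof}
If $\Phi=(p,q)^\top$ satisfies $\cG^*\Phi=\lambda\Phi$ and $\cB^*\Phi=0$, then for every control
\begin{equation}\label{eq:identity}
e^{-\lambda t}\ip{Y(t)}\Phi=\ip{Y_0}\Phi+\int_0^te^{-\lambda s}\ip{N(Y(s))}{p-q}\,ds.
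\end{equation}

In case (1), there is a resonant $\mu$ of multiplicity larger than $m$ with $A+D_u\mu<\gamma$. It has a real eigenfunction $\varphi$ orthogonal to $\psi_1,\dots,\psi_m$. Take $\Phi=(\varphi,\varphi)^\top$. By \eqref{eq:resvec} and \eqref{eq:identity},
\begin{equation*}
\ip{Y(t)}\Phi=e^{-(A+D_u\mu)t}\ip{Y_0}\Phi.
\end{equation*}
So the claim holds for $Y_0=\eps\Phi$ with any $\eps>0$.

In case (2), there is a nonzero $\Phi\in\ker(\lambda-\cG^*)$ with $\cB^*\Phi=0$. Choose $Y_*\in X$ with $\ip{Y_*}\Phi\ne0$, and suppose that the estimate holds for $Y_0=\eps Y_*$, where $0<\eps<1$. Then $\norm{N(Y(s))}_{L^2}\le C'\eps^{2\vartheta}e^{-2\gamma s}$. Letting $t\to\infty$ in \eqref{eq:identity}, we obtain $\eps|\ip{Y_*}\Phi|\le C''\eps^{2\vartheta}$. This is false for small $\eps$.
\end{proof}

\begin{corollary}
Let $(\ub,\vb)^\top$ be a nontrivial steady state. Some finite family of actuators in $L^\infty(\omega)$ stabilizes it at every rate, unless $D_u=D_v$, $A=B$ and the Neumann eigenvalues have unbounded multiplicities. In that case, no finite family in $L^2(\omega)$ does.
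\end{corollary}

\begin{proof}
In the exceptional case, $\gamma_m<\infty$ for all $m$, and Proposition~\ref{prop:optimal}(1) applies. In all other cases the resonant eigenvalues have bounded multiplicities. Then $\gamma_m=\infty$ for some $m$, and Theorem~\ref{thm:main} applies.
\end{proof}

Since the actuators do not depend on the rate, the feedback laws can be used one after another.

\begin{corollary}[Superexponential decay]
Assume that no multiple Neumann eigenvalue is resonant, and let $\psi_1,\psi_2$ be as in Theorem~\ref{thm:main}. There is $\rho>0$ such that every $Y_0$ with $\norm{Y_0}_X<\rho$ admits a bounded control $a:[0,\infty)\to\R^2$ for which
\begin{equation*}
\lim_{t\to\infty}e^{\gamma t}\big(\norm{Y(t)}_X+|a(t)|\big)=0\qquad\text{for every }\gamma>0.
\end{equation*}
\end{corollary}

\begin{proof}
For each $n\ge1$, there is a feedback such that $\norm{Y(t)}_X+|a(t)|\le C_ne^{-nt}\norm{Y_0}_X^{1/2}$ whenever $\norm{Y_0}_X<\rho_n$. Put $\rho=\rho_1$ and start the first feedback at $t_0=0$. If the $n$th feedback is used from time $t_{n-1}$ on, then $\norm{Y(t)}_X=O(e^{-nt})$. Hence there is $t_n\ge t_{n-1}+1$ with
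\begin{equation*}
\norm{Y(t_n)}_X<\rho_{n+1},\qquad C_{n+1}\norm{Y(t_n)}_X^{1/2}\le e^{-nt_n/3}.
\end{equation*}
Switch to the next feedback at time $t_n$. Then $\norm{Y(t)}_X+|a(t)|\le e^{-nt/3}$ on $[t_n,t_{n+1})$.
\end{proof}

\begin{remark}[Constant steady states in a ball]\label{rem:ball}
Let $\Om\subset\R^3$ be a ball of radius $R$, and let $D_u=D_v=1$, $A\ne B$ and $B>4A^2$. There are two nontrivial constant steady states, given by $A\ub^2-B\ub+AB=0$ and $\vb=A/\ub$. If $\nu_1,\nu_2$ are the eigenvalues of $J$, those of $\cG$ are the numbers $\nu_i-\mu$, where $\mu$ is a Neumann eigenvalue.

A homogeneous harmonic polynomial of degree $l$ has Rayleigh quotient $l(2l+3)/R^2$. By separation of variables, some Neumann eigenvalue $\mu\le l(2l+3)/R^2$ has multiplicity at least $2l+1$. Consequently $M_\gamma\ge c\sqrt\gamma$ for large $\gamma$. At the steady state with the smaller value of $\ub$, we have $\det J=A(\ub^2-B)<0$, so $J$ has a positive eigenvalue. For large $R$, even stabilizing the linearization there at some positive rate requires at least $cR$ actuators.

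In contrast, two fixed actuators stabilize the nonlinear system at every rate, for every $R$. Condition \eqref{eq:sep} says that $\nu_1-\nu_2$ is not the difference of two distinct Neumann eigenvalues. It holds for all $R$ outside a countable set, and for these radii one indicator function gives every rate.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Two bounded actuators in an arbitrary open set locally stabilize any nontrivial steady state of the Gray-Scott system, whatever the multiplicities of its linearization. They give every rate below $\gamma_2$, and hence every rate when no multiple Neumann eigenvalue is resonant. For constant steady states satisfying \eqref{eq:sep}, the supremum of the rates attainable with $m$ actuators is exactly $\gamma_{m+1}$. Going below the multiplicity has a cost, which is the square root in \eqref{eq:decay}.

We do not know whether one actuator suffices for every nontrivial steady state. It would also be interesting to replace the sampled feedback by one that depends only on time and on the present state. Finally, the Baire category argument gives no bounds on the constants $\rho$ and $C$. An explicit construction of the actuators might show how these depend on $\gamma$.

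\end{document}
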